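\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}

\newcommand{\lpar}{\mathbin{\bindnasrepma}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\aid}{\mathsf{ai}{\downarrow}}
\newcommand{\aiu}{\mathsf{ai}{\uparrow}}
\newcommand{\ud}[1]{\mathsf{u}_{#1}{\downarrow}}
\newcommand{\uu}[1]{\mathsf{u}_{#1}{\uparrow}}
\newcommand{\wkd}{\mathsf{w}{\downarrow}}
\newcommand{\ctd}{\mathsf{c}{\downarrow}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\dlis}{\mathsf{dlis}}
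\newcommand{\SMLS}{\mathsf{SMLS}}
\newcommand{\MLS}{\mathsf{MLS}}
\newcommand{\MLSu}{\mathsf{MLSu}}
\newcommand{\MLSdli}{\mathsf{MLSdli}}
\newcommand{\KSu}{\mathsf{KSu}}
\newcommand{\KSdli}{\mathsf{KSdli}}
\newcommand{\BV}{\mathsf{BV}}
\newcommand{\rl}[3]{{#1}\,\dfrac{#2}{#3}}

\title{Interaction and Depth without Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deep inference lets rules act anywhere inside a formula, and proof search
pays for this freedom with many choices at each step.
Kahramano\u{g}ullar{\i} showed that the deep inference system for
multiplicative linear logic with units remains complete, and still admits
cut, when its switch rule is limited to deep, lazy and interacting
instances. That proof rests on splitting and context reduction theorems
for the restricted system. We give a short, self-contained proof that uses
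neither. An induction with two main cases shows that every structure
provable in the sequent calculus, other than the unit~$\one$, is the
conclusion of a restricted inference whose premise is again provable.
Completeness and the admissibility of cut follow together. We also derive
the corresponding completeness theorem for propositional classical logic.
\end{abstract}

\maketitle

\section*{Introduction}

The cost of proof search depends both on the length of the proofs and on
the number of choices at each step. Deep inference~\cite{Gug07} affects
both. Its rules rewrite a formula at any position, which in classical
logic can make proofs exponentially shorter than cut-free sequent
proofs~\cite{BG09}. The same freedom creates many rule instances that lead
nowhere. In multiplicative linear logic these come mainly from the switch
rule
\[
\rl{\sw}{S([U\lpar R]\otimes T)}{S[U\lpar(R\otimes T)]}\;,
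\]
which, read upwards, moves $U$ next to $R$ inside a context $S$.

Kahramano\u{g}ullar{\i}~\cite{Kah14} imposed three conditions on this rule.
It is \emph{deep} if $R$ is neither a tensor nor~$\one$, it is \emph{lazy}
if $U$ is neither a par nor~$\bot$, and it is an \emph{interaction} switch
if $U$ contains the dual of an atom of~$R$. The first condition goes back
to Stra{\ss}burger~\cite{StrTh}, and the other two to work on the
logic~$\BV$~\cite{Kah08}. The main theorem of~\cite{Kah14} says that the
system $\MLSdli$, in which all three are imposed, proves everything that
the unrestricted system proves. The same paper shows that cut is
admissible for $\MLSdli$, and carries completeness over to classical logic.
This approach to proof search is developed further in~\cite{Kah17,Kah24}.

The theorem is not a routine consequence of the sequent calculus. The usual
translation of a sequent proof uses switches to send each part of the
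context to its side of a tensor. In the presence of units, a part of the
context may contain no atom dual to one on that side, and then the switch
is forbidden. The proof in~\cite{Kah14} first obtains laziness and depth
by transforming proofs. For the interaction condition it establishes,
inside the restricted system, a lemma that replays a proof under a tensor,
a splitting theorem with a long nested case analysis, and a context
reduction theorem. Cut elimination takes two more lemmas. We are not aware
of a simpler proof in the literature.

We present a proof that asks a sequent derivation for only \emph{one} deep
inference step. Suppose that the derivation ends with a tensor
$(R\otimes T)$, and that the part $\Phi$ of the context goes with~$R$. If
a member of $\Phi$ interacts with $R$, we move it next to~$R$. If none
does, we take a step from the smaller structure $[R\lpar\Phi]$ by
induction. Because of the interaction condition, this step cannot involve
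both $R$ and $\Phi$, so it is already available in the original structure.
The restriction that obstructs the translation is thus what makes the
induction work. The case $R=\bot$ takes a few more lines, and the depth
condition is met by choosing the tensor inference with a smallest premise.

The general plan of finding one inference that preserves correctness, and
then repeating, is known from the sequentialization of unit-free proof nets
with the unrestricted switch; see~\cite{Str06} and also~\cite{DHPP99}. Our
contribution is the induction that finds such an inference in the
restricted system (Lemma~\ref{lem:step}). The remaining ingredients are
standard. We credit them where they appear and prove all of them, so that
no result is assumed, not even cut elimination for the sequent calculus.

Below, we first recall the deep inference systems and set up a sequent
calculus on structures. We then prove completeness and cut elimination for
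the restricted systems, and compare the argument with splitting and
focusing. Finally, we treat propositional classical logic.

\section{Proof Theory with Structures and Sequents}\label{sec:prelim}

The deep inference systems are those of~\cite{Kah14}. As there, structures
are kept in negation normal form, the units count as atoms, and the unit
laws are inference rules rather than equations.

\begin{defi}
There are countably many \emph{atoms}, which come in dual pairs
$a,\bar a$. One such pair consists of the \emph{units} $\one$ and $\bot$.
\emph{Structures} are the expressions
\[
R ::= a \mid [R\lpar R] \mid (R\otimes R)
\]
taken modulo associativity and commutativity of both connectives. A
structure is accordingly an atom, a \emph{par} or a \emph{copar} (tensor).
The \emph{negation} $\bar R$ is obtained by dualizing the atoms and
exchanging the two connectives. The \emph{size} $|R|$ is the number of atom
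occurrences in $R$. A \emph{context} $S\{\ \}$ is a structure with one
hole; we omit the braces next to other brackets.
\end{defi}

\begin{figure}[t]
\begin{gather*}
\rl{\aid}{S\{\one\}}{S[a\lpar\bar a]}\qquad
\rl{\sw}{S([U\lpar R]\otimes T)}{S[U\lpar(R\otimes T)]}\qquad
\rl{\ud1}{S\{R\}}{S[R\lpar\bot]}\qquad
\rl{\ud2}{S\{R\}}{S(R\otimes\one)}\\[8pt]
\rl{\aiu}{S[R\lpar(a\otimes\bar a)]}{S\{R\}}\qquad
\rl{\uu1}{S(R\otimes\one)}{S\{R\}}\qquad
\rl{\uu2}{S[R\lpar\bot]}{S\{R\}}
\end{gather*}
\caption{The rules of $\SMLS$. The first row is $\MLSu$.}
\label{fig:smls}
\end{figure}

\begin{defi}
System $\SMLS$ consists of the rules in Figure~\ref{fig:smls}. System
$\MLS$ omits the \emph{cut} rule $\aiu$, and $\MLSu$ omits the whole second
row. A \emph{step} $P\to Q$ is a rule instance with conclusion $P$ and
premise $Q$. The structure in the hole of $S$ is the \emph{redex} in the
conclusion and the \emph{contractum} in the premise. A \emph{proof} of $P$
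is a possibly empty sequence of steps from $P$ to $\one$. Systems with the
same provable structures are \emph{equivalent}. A rule is \emph{admissible}
for a system if adding it gives an equivalent system.
\end{defi}

It is convenient to make no distinction between par and the comma of a
sequent.

\begin{nota}
A \emph{sequent} $\Phi,\Psi,\dots$ is a finite, possibly empty multiset of
atoms and copars. Its size is the sum of the sizes of its members. Every
structure is the par of a unique nonempty sequent, whose members are its
\emph{components}, and we identify the structure with this sequent. The
comma denotes multiset union. Thus $[R\lpar T],\Phi$ and $R,T,\Phi$ are the
same object.
\end{nota}

\begin{defi}\label{def:seq}
We write $\vdash\Phi$, and call $\Phi$ \emph{derivable}, if it is obtained
by the rules
\[
\rl{\id}{}{\vdash a,\bar a}\qquad
\rl{\one}{}{\vdash\one}\qquad
\rl{\bot}{\vdash\Phi}{\vdash\bot,\Phi}\qquad
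\rl{\otimes}{\vdash R,\Phi\qquad\vdash T,\Psi}{\vdash(R\otimes T),\Phi,\Psi}
\;,
\]
where $a$ is not a unit and $R,T$ are arbitrary structures. The members of
a conclusion outside $\Phi$ and $\Psi$ are \emph{principal}.
\end{defi}

In each of these rules the premises are smaller than the conclusion. The
empty sequent is not derivable, and hence neither is the structure~$\bot$.
The next proposition is the usual cut admissibility for multiplicative
linear logic~\cite{Gir87}. Its proof is short because there is no rule for
par.

\begin{prop}\label{prop:cut}
For any structure $A$, if $\vdash A,\Phi$ and $\vdash\bar A,\Psi$, then
$\vdash\Phi,\Psi$.
\end{prop}

\begin{proof}
We use induction on $2|A|+|\Phi|+|\Psi|$, the total size of the two
hypotheses. Fix a derivation of each.

Suppose that $A$ is not a par and is not principal in the last rule of its
derivation. That rule is then $\bot$ or $\otimes$, and $A$ passes unchanged
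to one of its premises. The induction hypothesis replaces $A$ by $\Psi$ in
that premise, and applying the rule again gives $\vdash\Phi,\Psi$. The same
argument applies to $\bar A$.

We may therefore assume that each of $A$ and $\bar A$ is a par or is
principal. Up to exchanging them, there are three cases.
\begin{itemize}
\item $A$ is an atom and not a unit. Then $\Phi=\bar A$, and the claim is
the second hypothesis.
\item $A=\one$. Then $\Phi$ is empty, and the second derivation ends with
the rule $\bot$ applied to $\vdash\Psi$.
\item $A=(R\otimes T)$ comes from $\vdash R,\Phi_1$ and $\vdash T,\Phi_2$,
where $\Phi=\Phi_1,\Phi_2$. The second hypothesis reads
$\vdash\bar R,\bar T,\Psi$. A cut on $R$ gives $\vdash\bar T,\Phi_1,\Psi$,
and then a cut on $T$ gives $\vdash\Phi,\Psi$. The induction hypothesis
covers both, since their total sizes are $|R|+|A|+|\Phi_1|+|\Psi|$ and
$2|T|+|\Phi|+|\Psi|$.\qedhere
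\end{itemize}
\end{proof}

Soundness of the deep inference rules follows by the standard translation
into the sequent calculus, as in~\cite{Str03}.

\begin{prop}\label{prop:sound}
If $P\to Q$ in $\SMLS$ and $\vdash Q$, then $\vdash P$.
\end{prop}

\begin{proof}
Write $X\le Y$ for $\vdash\bar X,Y$. If $X\le Y$ and $X'\le Y'$, then each
of
\[
(X\otimes X')\le(Y\otimes Y')\qquad\text{and}\qquad
[X\lpar X']\le[Y\lpar Y']
\]
follows by one application of $\otimes$. Also $a\le a$ for every atom, by
$\id$ or by the rules $\one$ and~$\bot$. By induction on $X$ we get the
\emph{identities} $\vdash\bar X,X$. By induction on $S$ it then follows
that $X\le Y$ implies $S\{X\}\le S\{Y\}$.

For each rule, with contractum $X$ and redex $Y$, one sequent rule derives
$\bar X,Y$ from identities and $\vdash\one$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{rule} & \bar X,Y & \text{derived from}\\ \hline
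\aid & \bot,a,\bar a & \vdash a,\bar a\\
\sw & (\bar U\otimes\bar R),\bar T,U,(R\otimes T)
    & \vdash\bar U,U \ \text{ and }\ \vdash\bar R,\bar T,(R\otimes T)\\
\aiu & (\bar R\otimes[\bar a\lpar a]),R
    & \vdash\bar R,R \ \text{ and }\ \vdash\bar a,a\\
\ud1,\ \uu1 & \bot,\bar R,R & \vdash\bar R,R\\
\ud2 & \bar R,(R\otimes\one) & \vdash\bar R,R \ \text{ and }\ \vdash\one\\
\uu2 & (\bar R\otimes\one),R & \vdash\bar R,R \ \text{ and }\ \vdash\one
\end{array}
\]
Hence $\vdash\bar Q,P$, and Proposition~\ref{prop:cut} gives $\vdash P$.
\end{proof}

\begin{rem}\label{rem:units}
If $P\to Q$ by $\ud1$ or $\ud2$, then $Q\to P$ by $\uu2$ or $\uu1$,
respectively. For these steps, therefore, $\vdash P$ also implies
$\vdash Q$.
\end{rem}

\section{Lazy and Deep Interaction, One Step at a Time}

\subsection{Restricting the Switch}

We recall the conditions of \cite[Definition~2.4]{Kah14}.

\begin{defi}\label{def:dlis}
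Two structures \emph{interact} if an atom occurs in one of them and its
dual occurs in the other. An instance of $\sw$ with redex
$[U\lpar(R\otimes T)]$ is
\begin{enumerate}
\item[($\mathsf d$)] \emph{deep} if $R$ is not a copar and $R\ne\one$;
\item[($\mathsf l$)] \emph{lazy} if $U$ is not a par and $U\ne\bot$;
\item[($\mathsf i$)] an \emph{interaction} switch if $U$ and $R$ interact.
\end{enumerate}
Imposing a subset of these conditions on the switch of $\MLSu$ gives the
eight systems $\MLSu$, $\mathsf{MLSd}$, $\mathsf{MLSl}$, $\mathsf{MLSi}$,
$\mathsf{MLSdl}$, $\mathsf{MLSdi}$, $\mathsf{MLSli}$ and $\MLSdli$. The
switch with all three conditions is called $\dlis$, so that
$\MLSdli=\{\aid,\dlis,\ud1,\ud2\}$.
\end{defi}

The conditions concern only the redex. A step of $\MLSdli$ therefore
remains one when it is placed in any context.

\begin{exa}\label{exa:bot}
The structure $[(\bot\otimes\bot)\lpar a\lpar\bar a\lpar b\lpar\bar b]$,
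where $a$ and $b$ are not units, is taken from \cite[Example~2.8]{Kah14}.
It is derivable by $\otimes$ from $\vdash\bot,a,\bar a$ and
$\vdash\bot,b,\bar b$. No interaction switch applies to it, so a proof in
$\MLSdli$ cannot begin by imitating this inference.
\end{exa}

\subsection{Correctness: Finding the Next Step}

Call a step $P\to Q$ of $\MLSdli$ \emph{safe} if $\vdash Q$. We show that
from a derivable structure one can take safe steps until $\one$ is reached.
The first lemma, a weak form of Andreoli's focusing~\cite{And92}, takes
care of the depth condition.

\begin{lem}\label{lem:factor}
Suppose that $P$ has a derivation ending with $\otimes$, and that $\bot$ is
not a component of $P$. Then we can write
\begin{equation}\label{eq:tensor}
P=(R\otimes T),\Phi,\Psi\qquad\text{with}\qquad
\vdash R,\Phi\quad\text{and}\quad\vdash T,\Psi
\end{equation}
in such a way that $R$ is not a copar.
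\end{lem}

\begin{proof}
Among all ways of writing $P$ as in~\eqref{eq:tensor}, choose one whose
first premise $R,\Phi$ has least size. Suppose that $R$ is a copar. The
sequent $R,\Phi$ then has a copar among its members and does not have
$\bot$. So it is derived by $\otimes$, say from $\vdash R_1,\Phi_1$ and
$\vdash T_1,\Psi_1$.

If $R$ is principal, then $R=(R_1\otimes T_1)$ and $\Phi=\Phi_1,\Psi_1$.
We derive $P$ as follows:
\[
\dfrac{\vdash R_1,\Phi_1\qquad
       \dfrac{\vdash T_1,\Psi_1\qquad\vdash T,\Psi}
             {\vdash(T_1\otimes T),\Psi_1,\Psi}}
      {\vdash(R_1\otimes T_1\otimes T),\Phi_1,\Psi_1,\Psi}\;.
\]
Otherwise we may assume, by symmetry of the two premises, that
$\Psi_1=R,\Psi_2$. Then $\Phi=(R_1\otimes T_1),\Phi_1,\Psi_2$, and we
derive $P$ as follows:
\[
\dfrac{\vdash R_1,\Phi_1\qquad
       \dfrac{\vdash T_1,R,\Psi_2\qquad\vdash T,\Psi}
             {\vdash T_1,(R\otimes T),\Psi_2,\Psi}}
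      {\vdash(R_1\otimes T_1),\Phi_1,(R\otimes T),\Psi_2,\Psi}\;.
\]
In both cases the first premise $R_1,\Phi_1$ is smaller than $R,\Phi$,
contrary to our choice.
\end{proof}

The following lemma is the heart of the proof.

\begin{lem}[Safe Step]\label{lem:step}
If $\vdash P$ and $P\ne\one$, then there is a safe step from $P$.
\end{lem}

\begin{proof}
We use induction on $|P|$. If $\ud1$ or $\ud2$ applies anywhere in $P$,
that step is safe by Remark~\ref{rem:units}. Assume that neither applies.
Since $P\ne\bot$, it follows that $\bot$ is not a component of $P$. A
derivation of $P$ thus ends with $\id$ or $\otimes$. If it ends with $\id$,
then $P\to\one$ by $\aid$, and this step is safe.

Otherwise Lemma~\ref{lem:factor} gives
\[
P=(R\otimes T),\Phi,\Psi,\qquad\vdash R,\Phi,\qquad\vdash T,\Psi,
\]
where $R$ is not a copar. Also $R\ne\one$, because $\ud2$ does not apply.

\medskip\noindent
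\emph{Case 1: some member $U$ of $\Phi$ interacts with $R$.}
Write $\Phi=U,\Phi_0$. As a component of $P$, the structure $U$ is neither
a par nor $\bot$. Hence
\[
P\;\to\;([U\lpar R]\otimes T),\Phi_0,\Psi
\]
is an instance of $\dlis$. Since $[U\lpar R],\Phi_0$ is the sequent
$R,\Phi$, the right-hand side is derivable by $\otimes$ from the same two
premises as $P$.

\medskip\noindent
\emph{Case 2: no member of $\Phi$ interacts with $R$.}
This includes the case where $\Phi$ is empty. It suffices to find a safe
step $R,\Phi\to R',\Phi'$ that rewrites only $R$ or only $\Phi$. Indeed,
the same redex then gives a step
\[
P\;\to\;(R'\otimes T),\Phi',\Psi,
\]
whose right-hand side is derivable by $\otimes$ from $\vdash R',\Phi'$ and
$\vdash T,\Psi$.

Suppose first that $R=\bot$. Then $\Phi$ is nonempty, because $\bot$ is not
derivable, and $\vdash\Phi$ by Remark~\ref{rem:units}. Moreover
$\Phi\ne\one$, because $\one$ interacts with $\bot$. The induction
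hypothesis gives a safe step $\Phi\to\Phi'$. The rule $\bot$ gives
$\vdash\bot,\Phi'$, as required.

Suppose now that $R\ne\bot$. The structure $Q=R,\Phi$ is derivable, smaller
than $P$, and different from $\one$. By the induction hypothesis there is a
safe step from $Q$. If its redex lies within one component of $Q$, it lies
within $R$ or within $\Phi$, and we are done. Otherwise the redex is the
par of two or more components of $Q$. The rule is then not $\ud2$, whose
redex is a copar. It is not $\ud1$ either, since no component of $Q$ is
$\bot$: we have $R\ne\bot$, and $\ud1$ applies nowhere in~$P$. So the rule
is $\aid$ or $\dlis$. The redex of either rule has exactly two components,
and they interact. By the assumption of this case, they both belong to $R$
or both belong to~$\Phi$.
\end{proof}

\begin{exa}
For the structure of Example~\ref{exa:bot}, take $R=\bot$ and
$\Phi=a,\bar a$. Case~2 supplies a step inside $\Phi$, which turns it into
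$\one$. Now Case~1 applies, and the rest of the proof is immediate:
\begin{align*}
(\bot\otimes\bot),a,\bar a,b,\bar b
&\xrightarrow{\aid}(\bot\otimes\bot),\one,b,\bar b
 \xrightarrow{\dlis}([\one\lpar\bot]\otimes\bot),b,\bar b\\
&\xrightarrow{\ud1}(\one\otimes\bot),b,\bar b
 \xrightarrow{\ud2}\bot,b,\bar b
 \xrightarrow{\ud1}b,\bar b
 \xrightarrow{\aid}\one .
\end{align*}
\end{exa}

It remains to see that the process stops. We count atoms and pairs of
atoms, as in \cite{Gug07} and \cite[Propositions~2.19 and~2.20]{Kah14}.

\begin{prop}\label{prop:stop}
Every sequence of $\MLSu$ steps from a structure of size $n$ has fewer than
$n(n+1)/2$ steps.
\end{prop}

\begin{proof}
Let $\mu(P)$ be $|P|$ plus the number of unordered pairs of atom
occurrences whose nearest common ancestor in the syntax tree of $P$ is a
par. This number is invariant under associativity and commutativity, and
$1\le\mu(P)\le n(n+1)/2$ when $|P|=n$. A switch with redex
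$[U\lpar(R\otimes T)]$ removes from the count exactly the pairs with one
occurrence in $U$ and the other in $T$. Each of $\ud1$, $\ud2$ and $\aid$
deletes one occurrence, with $\aid$ renaming another to $\one$, and leaves
the pairs among the remaining occurrences unchanged. So every step
decreases~$\mu$.
\end{proof}

\subsection{Completeness and Cut Elimination}

We can now pass from the largest system to the smallest in one argument.

\begin{thm}\label{thm:main}
For every structure $P$ of multiplicative linear logic with units, the
following are equivalent:
\begin{enumerate}
\item[(i)] $P$ has a proof in $\SMLS$;
\item[(ii)] $\vdash P$;
\item[(iii)] $P$ has a proof in $\MLSdli$.
\end{enumerate}
Any proof as in {\rm(iii)} has fewer than $|P|(|P|+1)/2$ steps.
\end{thm}

\begin{proof}
Since $\vdash\one$, Proposition~\ref{prop:sound} shows that (i) implies
(ii). Given (ii), take safe steps from $P$ for as long as possible. By
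Proposition~\ref{prop:stop} this ends at some derivable structure, and by
Lemma~\ref{lem:step} that structure is $\one$. This gives (iii). Every
proof in $\MLSdli$ is a proof in $\SMLS$, so (iii) implies (i). The bound
is Proposition~\ref{prop:stop}.
\end{proof}

The next two corollaries recover Theorem~2.30, Corollaries~2.31 and~2.32,
and Theorem~2.36 of~\cite{Kah14}.

\begin{cor}
The systems $\SMLS$ and $\MLS$ and the eight systems of
Definition~\ref{def:dlis} are all equivalent.
\end{cor}

\begin{proof}
Each of them has all the steps of $\MLSdli$ and only steps of $\SMLS$.
\end{proof}

\begin{cor}[Cut Elimination]
The rule $\aiu$ is admissible for $\MLSdli$, and for each of the other
systems of Definition~\ref{def:dlis}.
\end{cor}

\begin{proof}
A proof in any of these systems extended with $\aiu$ is a proof in $\SMLS$.
\end{proof}

\begin{rem}
Completeness with respect to the ordinary one-sided sequent calculus on
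formulae is included in Theorem~\ref{thm:main}. When formulae are read as
structures, the par rule of that calculus does nothing, and its axioms are
the identities in the proof of Proposition~\ref{prop:sound}. Its cut rule
is Proposition~\ref{prop:cut}, and its other rules are those of
Definition~\ref{def:seq}. Every provable formula therefore satisfies~(ii).
\end{rem}

\begin{rem}
The argument is constructive. Propositions~\ref{prop:cut}
and~\ref{prop:sound} compute a sequent derivation from a proof in $\SMLS$.
In Lemma~\ref{lem:factor} one can repeat the two displayed replacements
until $R$ is not a copar. Lemma~\ref{lem:step} then computes the next step
together with a derivation of its premise.
\end{rem}

\subsection{Relation with Splitting and Focusing}

Splitting, introduced by Guglielmi~\cite{Gug07}, recovers from a deep
inference proof the two branches that a sequent proof would have at a
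tensor. In~\cite{Kah14} it is proved for $\MLSdli$ itself, so every
derivation built in its case analysis has to respect the three conditions.
Context reduction is then needed to apply it below the top level. In our
proof, all rearrangements take place in the sequent calculus, where there
are no conditions to maintain. A new switch instance is constructed at just
one point, Case~1 of Lemma~\ref{lem:step}, and Case~2 carries it to whatever
depth is needed.

Splitting has been avoided before for other systems. Atkey and
Kokke~\cite{AK24} give a semantic proof of cut elimination for $\BV$ and
some of its extensions, where the switch is unrestricted and the
multiplicative units coincide. Chaudhuri, Guenot and
Stra{\ss}burger~\cite{CGS11} give a direct inductive completeness proof for
a focused calculus of structures, which limits the choices in a different
way. A resemblance between focusing and the depth and laziness conditions
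is pointed out in~\cite{Kah14}. Our proof reflects it: laziness comes from
treating par as the comma and removing $\bot$ first, and depth comes from
Lemma~\ref{lem:factor} and removing $\one$ first.

\section{From Linear to Classical Logic}

As in~\cite{Kah14}, the classical theorem reduces to the linear one. We
keep the same structures, and write $\lor,\land,\true,\false$ for
$\lpar,\otimes,\one,\bot$. The relation $\vdash$ and the rule $\dlis$ keep
their meaning under this change of notation.

\begin{defi}
The systems $\KSu$ and $\KSdli$ extend $\MLSu$ and $\MLSdli$, respectively,
with weakening, contraction and two more unit rules:
\[
\rl{\wkd}{S\{\false\}}{S\{R\}}\qquad
\rl{\ctd}{S[R\lor R]}{S\{R\}}\qquad
\rl{\ud3}{S\{\true\}}{S[\true\lor\true]}\qquad
\rl{\ud4}{S\{\false\}}{S(\false\land\false)}\;.
\]
We write $A\rightsquigarrow A'$ if a possibly empty sequence of $\wkd$ and
$\ctd$ steps leads from $A$ to $A'$.
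\end{defi}

The following lemma is a form of the known decomposition of classical
proofs into a linear part and a part with only weakening and contraction
\cite{BruTh,Kah14,HSW21}.

\begin{lem}\label{lem:classical}
If $[A_1\lor\dots\lor A_n]$ is a tautology, then there are structures
$A_i'$ such that $A_i\rightsquigarrow A_i'$ for all $i$ and
$\vdash A_1',\dots,A_n'$.
\end{lem}

\begin{proof}
We use induction on the total number of connectives in $A_1,\dots,A_n$. If
all the $A_i$ are atoms, they include $\true$ or a dual pair of atoms that
are not units. Keep this atom or pair, and weaken the others to $\false$.
The result follows from an axiom by the rule $\bot$.

Otherwise we may assume that $A_1$ is not an atom. If $A_1=[B\lor C]$,
apply the induction hypothesis to $B,C,A_2,\dots,A_n$, and put
$A_1'=[B'\lor C']$. If $A_1=(B\land C)$, apply it to $B,A_2,\dots,A_n$ and
to $C,A_2,\dots,A_n$. This gives
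\[
\vdash B',D_2,\dots,D_n\qquad\text{and}\qquad\vdash C',E_2,\dots,E_n,
\]
where $B\rightsquigarrow B'$, $C\rightsquigarrow C'$,
$A_i\rightsquigarrow D_i$ and $A_i\rightsquigarrow E_i$. Put
$A_1'=(B'\land C')$ and $A_i'=[D_i\lor E_i]$ for $i\ge2$. Then
$A_1\rightsquigarrow A_1'$, and
$A_i\rightsquigarrow[A_i\lor A_i]\rightsquigarrow A_i'$ for $i\ge 2$. The
rule $\otimes$ gives $\vdash A_1',\dots,A_n'$.
\end{proof}

We thus recover \cite[Theorem~3.7]{Kah14}.

\begin{thm}
Each of $\KSu$ and $\KSdli$ proves exactly the propositional tautologies.
The same holds when any subset of the three conditions is imposed on the
switch of $\KSu$.
\end{thm}

\begin{proof}
In every rule of $\KSu$ the premise classically implies the conclusion, so
only tautologies are provable. Conversely, let $P$ be a tautology.
Lemma~\ref{lem:classical} with $n=1$ gives $P\rightsquigarrow P'$ with
$\vdash P'$, and Theorem~\ref{thm:main} gives a proof of $P'$ in $\MLSdli$.
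Together they form a proof of $P$ in $\KSdli$. The other systems lie
between $\KSdli$ and $\KSu$.
\end{proof}

\section{Discussion}

We have derived completeness and cut elimination for the deep lazy
interaction switch from the existence of a single safe step. The induction
relies on one feature of the restricted rules: apart from the deletion of
$\bot$, no step involves two components that do not interact. This is why a
step found in a premise of a tensor inference can be used in its
conclusion.

The method depends on having a sequent calculus, and our cut elimination
procedure passes through one, whereas that of~\cite{Kah14} works inside the
restricted system. It does not apply as it stands to $\BV$, which has no
shallow system~\cite{Tiu06}. Nor does it provide a way to search without
backtracking, since the safe step is read off a derivation that is already
given. A natural next question is whether the same induction handles the
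interaction conditions proposed in~\cite{Kah14} for the promotion rule and
for modal rules, in logics that do have a sequent calculus.

\begin{thebibliography}{99}

\bibitem{And92}
J.-M. Andreoli.
Logic programming with focusing proofs in linear logic.
\emph{Journal of Logic and Computation}, 2(3):297--347, 1992.

\bibitem{AK24}
R. Atkey and W. Kokke.
A semantic proof of generalised cut elimination for deep inference.
\emph{Electronic Notes in Theoretical Informatics and Computer Science},
2024. arXiv:2404.06233.

\bibitem{BruTh}
K. Br\"unnler.
\emph{Deep Inference and Symmetry in Classical Proofs}.
PhD thesis, TU Dresden, 2003.

\bibitem{BG09}
P. Bruscoli and A. Guglielmi.
On the proof complexity of deep inference.
\emph{ACM Transactions on Computational Logic}, 10(2), 2009.

\bibitem{CGS11}
K. Chaudhuri, N. Guenot, and L. Stra{\ss}burger.
The focused calculus of structures.
In \emph{CSL 2011}, volume 12 of \emph{LIPIcs}, pages 159--173, 2011.

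\bibitem{DHPP99}
H. Devarajan, D. Hughes, G. Plotkin, and V. Pratt.
Full completeness of the multiplicative linear logic of Chu spaces.
In \emph{LICS 1999}. Revised and corrected in arXiv:2612.05047.

\bibitem{Gir87}
J.-Y. Girard.
Linear logic.
\emph{Theoretical Computer Science}, 50:1--102, 1987.

\bibitem{Gug07}
A. Guglielmi.
A system of interaction and structure.
\emph{ACM Transactions on Computational Logic}, 8(1):1--64, 2007.

\bibitem{HSW21}
D. Hughes, L. Stra{\ss}burger, and J.-H. Wu.
Combinatorial proofs and decomposition theorems for first-order logic.
In \emph{LICS 2021}. arXiv:2104.13124.

\bibitem{Kah08}
O. Kahramano\u{g}ullar{\i}.
System BV is NP-complete.
\emph{Annals of Pure and Applied Logic}, 152(1--3):107--121, 2008.

\bibitem{Kah14}
O. Kahramano\u{g}ullar{\i}.
Interaction and depth against nondeterminism in proof search.
\emph{Logical Methods in Computer Science}, 10(2:5):1--49, 2014.
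arXiv:1403.2628.

\bibitem{Kah17}
O. Kahramano\u{g}ullar{\i}.
Deep proof search in MELL.
In \emph{LPAR-21}, EPiC Series in Computing, 2017.

\bibitem{Kah24}
O. Kahramano\u{g}ullar{\i}.
Deep inference in proof search: the need for shallow inference.
In \emph{LPAR 2024}, EPiC Series in Computing, 2024.

\bibitem{StrTh}
L. Stra{\ss}burger.
\emph{Linear Logic and Noncommutativity in the Calculus of Structures}.
PhD thesis, TU Dresden, 2003.

\bibitem{Str03}
L. Stra{\ss}burger.
MELL in the calculus of structures.
\emph{Theoretical Computer Science}, 309:213--285, 2003.

\bibitem{Str06}
L. Stra{\ss}burger.
Proof nets and the identity of proofs.
Lecture notes for ESSLLI 2006. arXiv:cs/0610123.

\bibitem{Tiu06}
A. Tiu.
A system of interaction and structure II: the need for deep inference.
\emph{Logical Methods in Computer Science}, 2(2:4):1--24, 2006.

\end{thebibliography}

\end{document}
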